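# Active Sparse Gaussian Classification: Provable Limits of Choosing What to Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning rests on the expectation that labels of well-chosen points are worth more than labels of random ones. We examine it for the sparse Gaussian mixture in which Azar and Nadler showed that unlabeled data reduce, by a constant factor, the number of labels that efficient algorithms need. Our main result is that choosing the labeled points from a stream gives no further saving, even in the constant. For two spherical Gaussians with arbitrary means $\pm\mu$, we convert any selective sampler that requests $L$ labels into a learner that uses $(1+\epsilon)L$ random labels and a logarithmic number of validation labels. It needs no more unlabeled data, has polynomial overhead in time, and is essentially as accurate. Hence the polynomial-time label thresholds of selective and passive learning coincide, with no hardness assumption. For learners that choose from a whole pool, we prove a low-degree bound that leaves room for a saving of at most two logarithmic factors. In contrast, with sparsity $k$ and $n$ unlabeled samples, $\tilde O(k^2/n)$ labels of synthesized points suffice, which is a polynomial saving.

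## 1 Introduction

There are two standard ways to save labels. Semi-supervised learning (SSL) adds unlabeled samples, and active learning also lets the learner decide which samples are labeled. For some problems this freedom is worth an exponential factor (Freund et al., 1997; Balcan et al., 2007). A basic question is whether it helps when the obstacle to learning is computational.

Several works have found limits to active learning in high dimensions. Tifrea et al. (2023) showed that margin-based sampling can do worse than random sampling. Diakonikolas et al. (2024) proved that for general halfspaces under Gaussian marginals, choosing from a polynomial-size pool gives little advantage, whereas querying synthesized points gives a large one. Wang and Dughmi (2026) and Sharma (2026) study this separation for other classes. These limits concern either a particular sampling rule or the information that the labels carry.

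We consider the mixture
$$y\sim \mathrm{Unif}\{\pm1\},\qquad x\mid y\sim\mathcal N(y\mu,I_p).\tag{1}$$
In the sparse case, $\mu$ belongs to the set $\mathcal M$ of vectors with exactly $k$ nonzero entries, each equal to $\pm\sqrt{\lambda/k}$. Here $k$ and $\lambda$ are known and $\lambda>0$ is fixed. The sparsity, the number of labels and the number of unlabeled samples scale as
$$k\asymp p^\alpha,\qquad L=\Big\lfloor \frac{2\beta k\log p}{\lambda}\Big\rfloor,\qquad n=\lfloor ck^\gamma\rfloor,\qquad 0<\alpha<\tfrac12,\quad 1<\gamma<2.\tag{2}$$

Azar and Nadler (2024) studied this problem with randomly labeled samples. Labels alone require $\beta\ge1-\alpha$, whereas their polynomial-time SSL method succeeds for $\beta>1-\gamma\alpha$. Under the low-degree conjecture, they also showed that no efficient method succeeds for $\beta<\frac12-\alpha$.

Can their label requirement be reduced by choosing what to label? Information-theoretic bounds cannot rule this out, because for $\gamma>1$ the unlabeled data already determine $\mu$ up to sign. Moreover, the label of an extreme point carries about $\log(n/L)$ times more information about a chosen direction than a random label does. Since the effect of SSL lies in the constant $\beta$, a comparison that loses this factor, or even a constant factor, does not settle the question.

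**Our Contributions.**

(i) We give a black-box reduction from stream-based active learning, or *selective sampling*, to passive SSL. It loses only a factor $1+\epsilon$ in labels and holds for every $\mu\in\mathbb R^p$ (Theorem 2.1). Consequently, the two polynomial-time thresholds for $\beta$ are equal (Theorem 2.3), and the hard region of Azar and Nadler remains hard.

(ii) The reduction is based on a scheme that generates a labeled sample from an arbitrary region, without knowing $\mu$, at the cost of about one random label. Its error does not depend on the dimension (Theorem 3.1). It also shows that the worst-case cost of reproducing the output *distribution* of a selective sampler is $\Theta(L\log(en/L))$ random labels.

(iii) We study two stronger forms of access. For pool-based learners we prove a low-degree lower bound of order $k/\log p$ labels (Theorem 2.5). With synthesized queries, $k^{2-\gamma+o(1)}$ labels suffice, and this exponent is optimal under the conjectured subexponential hardness of sparse clustering (Theorem 2.6).

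Table 1 summarizes the results.

| Labeled points | Labels needed by efficient learners | Basis |
|---|---|---|
| Random | threshold $\beta_{\rm pas}\in[\frac12-\alpha,\,1-\gamma\alpha]$ | Azar and Nadler; lower bound conditional |
| Chosen from a stream | the same threshold $\beta_{\rm pas}$ | Theorem 2.3; unconditional |
| Chosen from a pool | $\Omega(k/\log p)$ | Theorem 2.5; low-degree evidence |
| Synthesized | $k^{2-\gamma+o(1)}$ | Theorem 2.6; lower bound conditional |

*Table 1: Label requirements under the scaling (2).*

**Notation.** We write $S$ for the support of $\mu$, $v|_J$ for the restriction of $v$ to $J$, and $\mathrm{err}(C)=\mathbb P(C(x)\ne y)$. The density of $\mathcal N(0,tI)$ is $\phi_t$, and $Z$ denotes a standard Gaussian vector. For a function $h$, we put $h_t(x)=\mathbb E\,h(x+\sqrt tZ)$. Algorithms use real arithmetic and can draw Gaussian variables. Their time and label bounds hold on every input, and their classifiers can be evaluated within the same time bound.

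## 2 Theoretical Results

We first treat selective sampling, and then pools and synthesized queries. The proofs are in the appendices.

### 2.1 Selective Sampling

A *passive learner* receives independent labeled and unlabeled samples from (1). A *selective sampler* with budget $(L,n)$, where $1\le L\le n$, sees independent points $x_1,\dots,x_n$ one at a time. After seeing $x_i$ it may request $y_i$, and it makes at most $L$ requests. It may store all past data, and its decisions may be any randomized function of them.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Fix $\epsilon\in(0,1]$. Let $\mathcal A$ be a selective sampler with budget $(L,n)$, and let $\eta\in(0,1)$. There is a passive procedure that uses $n$ unlabeled samples and at most $(1+\epsilon)L+10$ labeled samples, and returns a list of at most*
$$M=\Big(\frac{en}{\eta L}\Big)^{C_0/\epsilon^2}$$
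*candidate outputs. Its running time is polynomial in $n$, $p$, $1/\eta$ and the running time of $\mathcal A$. For every $\mu\in\mathbb R^p$ and every measurable set $\mathcal E$ of outputs,*
$$\mathbb P_\mu(\text{no candidate lies in }\mathcal E)\le 2\,\mathbb P_\mu(\text{the output of }\mathcal A\text{ is not in }\mathcal E)+5\eta .$$

The set $\mathcal E$ may depend on $\mu$, so the theorem covers any notion of success. In words, after an $\epsilon$ fraction of extra labels is granted, all the choices of the sampler together are worth $O_\epsilon(\log(en/\eta L))$ bits, namely the position of a good candidate in the list. A small validation set supplies these bits.

**Corollary 2.2.** *Suppose that $\mathcal A$ outputs a classifier $C_{\mathcal A}$, and let $\xi>0$. With $\lceil 2\xi^{-2}\log(2M/\eta)\rceil$ further labeled samples, the passive procedure returns one classifier $\hat C$ such that, for all $\mu$ and $r$,*
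$$\mathbb P_\mu\big(\mathrm{err}(\hat C)>r+\xi\big)\le 2\,\mathbb P_\mu\big(\mathrm{err}(C_{\mathcal A})>r\big)+6\eta .$$

We now return to the scaling (2). A learner *classifies* if its excess risk tends to zero. It *selects features* if it outputs a set $\hat S$ of size $k$ with $|\hat S\cap S|/k\to1$. Both limits are in probability, uniformly over $\mu\in\mathcal M$.

For either task, let $\beta_{\rm pas}(\alpha,\gamma,\lambda)$ be the infimum of all $\beta>0$ at which a polynomial-time passive learner succeeds for some constant $c$ in (2). Define $\beta_{\rm sel}$ in the same way for selective samplers.

**Theorem 2.3.** *For all $\alpha\in(0,\frac12)$, $\gamma\in(1,2)$ and $\lambda>0$, and for both tasks,*
$$\beta_{\rm sel}(\alpha,\gamma,\lambda)=\beta_{\rm pas}(\alpha,\gamma,\lambda).$$

The equality holds wherever the passive threshold lies. Thus any lower bound on that threshold, under any assumption, also applies to selective sampling.

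For example, Theorem 2.6 of Azar and Nadler, combined with the low-degree conjecture that they assume, gives the following hypothesis.

> **(H1)** Under (2) with $\beta<\frac12-\alpha$, no polynomial-time passive test distinguishes $\mu=0$ from $\mu\in\mathcal M$ with error probabilities tending to zero.

**Corollary 2.4.** *Assume (H1), and fix $\beta<\frac12-\alpha$ and $\xi>0$. No polynomial-time selective sampler achieves error at most $\frac12-\xi$ with probability tending to one uniformly over $\mathcal M$.*

### 2.2 Pools and Synthesized Queries

**Pool-based learners.** Such a learner sees $X=(x_1,\dots,x_n)$ at once and then requests up to $L$ of the labels adaptively. Its *view* $\mathcal V$ consists of its coins, $X$ and the labels it received. Our reduction does not cover this model, so we use the low-degree method.

Let $\mathbb E_0$ denote expectation under $\mu=0$, and $\mathbb E_1$ expectation with $\mu$ uniform on $\mathcal M$. Let $\mathcal L$ be the likelihood ratio of the complete data $(X,y_1,\dots,y_n)$. For each label vector, let $\mathcal L^{\le D}$ be its orthogonal projection onto polynomials of degree at most $D$ in $X$.

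The part of $\mathcal L^{\le D}$ available to the learner is $\mathbb E_0[\mathcal L^{\le D}\mid\mathcal V]$. When the labeled set is fixed in advance, this is the usual low-degree likelihood ratio of the SSL problem.

**Theorem 2.5.** *Let $k$ and $n$ be as in (2), and suppose that*
$$L\le\frac{(1-2\alpha)\,k}{40\lambda\log p},\qquad D=o(k^2/n).$$
*Then, uniformly over all pool-based strategies, including computationally unbounded ones,*
$$\mathbb E_0\big(\mathbb E_0[\mathcal L^{\le D}\mid\mathcal V]-1\big)^2\to0 .$$

To interpret this, let $f$ be a statistic of the view. Suppose that for each label vector, the average of $f$ over the coins is a polynomial of degree at most $D$ in $X$. The Cauchy–Schwarz inequality then gives $|\mathbb E_1f-\mathbb E_0f|=o(\sqrt{\mathrm{Var}_0f})$.

The usual low-degree conjecture does not address interactive procedures. For general polynomial-time pool-based learners, Theorem 2.5 is therefore only evidence of hardness.

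**Synthesized queries.** Now the learner has $n$ unlabeled samples and may submit any $x\in\mathbb R^p$. It receives an independent label from the conditional law in (1), which has mean $\tanh\langle x,\mu\rangle$. Our lower bound uses the running time predicted by Löffler et al. (2022, Theorem 2.3 and the discussion after it).

> **(H2)** For every $\epsilon>0$, no test that uses only the $n$ unlabeled samples and runs in time $\exp(k^{2-\gamma-\epsilon})$ distinguishes $\mu=0$ from $\mu\in\mathcal M$ with error probabilities tending to zero.

**Theorem 2.6.** *Let $k$ and $n$ be as in (2).*

*(a) A polynomial-time learner recovers every $\mu\in\mathcal M$ exactly, with probability tending to one, from $O_\lambda(k^2\log^3p/n)$ queries of norm at most $\sqrt p$.*

*(b) Under (H2), for every $\epsilon>0$, no polynomial-time learner selects features with $k^{2-\gamma-\epsilon}$ queries.*

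Under (H1), synthesized queries therefore beat selective sampling by a factor $k^{\gamma-1-o(1)}$, although their norm is no larger than that of a typical sample.

## 3 A Scheme for Simulating Selective Samplers

We now describe the scheme behind Theorem 2.1, which we call the Pilot-Guided Bridge (`PGB`).

**Preliminaries.** Fix the coins of the sampler. At time $i$, its past determines a region $A_i$ such that it requests a label exactly when $x_i\in A_i$. Membership in $A_i$ can be tested by running the sampler and rewinding it. We feed the sampler unlabeled data. When a point falls in $A_i$, we replace it by a labeled sample conditioned on $x\in A_i$.

The difficulty is to produce that sample. Let $\pi=\mathbb P(x\in A)$. Waiting for a random labeled sample to land in $A$ costs $1/\pi$ labels on average. Sampling instead from a fitted model, with a *pilot* estimate $\hat\mu\sim\mathcal N(\mu,I/R)$, also fails. Even for $A=\mathbb R^p$, it incurs an expected Kullback–Leibler (KL) error of $p/(2R)$ per sample, and we can only afford $R\ll p$.

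Under (1), the vector $u=yx$ has law $\mathcal N(\mu,I)$ and is independent of $y$. Given $x\in A$, its density is
$$\frac{\phi_1(u-\mu)\,h(u)}{\pi},\qquad h(u)=\tfrac12\big(\mathbb 1_A(u)+\mathbb 1_A(-u)\big),\qquad \pi=h_1(\mu),\tag{3}$$
and $y$ is uniform among the signs with $yu\in A$.

We build $u$ as the endpoint of a random walk. Fresh labeled data supply the mean of each step, and the pilot is used only to steer the walk toward $A$. The expected KL error then falls to $9\log(1/\pi)/R$ (Lemma C.2).

The walk is a discrete version of Föllmer's process (Föllmer, 1985; Lehec, 2013). The closest algorithmic result we know is that of Beigi et al. (2025). Following Etesami et al. (2020), they efficiently transport a *known* Gaussian to its restriction to a set. Here the mean is unknown, and the output must depend on it in the correct way.

### 3.1 The `PGB` Scheme

The parameters are an integer $T\ge2$, a pilot precision $R\ge6$ and a cap $B$. Define
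$$r_s=1-\frac sT,\qquad b_s=\frac{T-s}{T-1},\qquad v_s=\frac{b_s^2}R,\qquad a_s=r_{s-1}-v_s .$$
For $1\le s<T$ we have $b_s\le1$ and $b_s/r_s\le2$. Therefore
$$v_s\le \frac{r_s}3,\qquad 0\le\frac{v_s-v_{s+1}}{r_s}\le\frac{4}{(T-1)R}.\tag{4}$$
Step $s<T$ consumes a fresh vector $g_s\sim\mathcal N(\mu,I/t_s)$, where
$$t_s=\frac1{(T-1)^2}\Big(T+\frac1{r_s-v_s}\Big).$$
By (4), the total precision needed for $L$ labels is
$$\Lambda:=L\sum_{s<T}t_s\le L\Big(\frac T{T-1}+\frac{3T(1+\log T)}{2(T-1)^2}\Big)=L\Big(1+O\Big(\frac{\log T}T\Big)\Big).\tag{5}$$

> **Algorithm 1 (one labeled sample from a region).**
> **Input:** a region $A$, the pilot $\hat\mu$, and vectors $g_1,\dots,g_{T-1}$.
> 1. Define $h$ by (3), and set $z_0=0$ and $g_T=0$.
> 2. For $s=1,\dots,T$:
>    - Propose $V\sim\mathcal N(0,a_sI)$ and accept it with probability $h(z_{s-1}+b_s\hat\mu+V)$. Repeat until a proposal is accepted, and abort after $B$ rejections.
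>    - Set $z_s=z_{s-1}+V/(Ta_s)+g_s/(T-1)$.
> 3. Choose $y$ uniformly among the signs with $yz_T\in A$, and return $(yz_T,y)$.

Since $b_T=0$ and $a_T=1/T$, the last acceptance ensures $h(z_T)>0$. Step 3 is thus well defined.

> **Algorithm 2 (`PGB`).**
> **Input:** a sampler $\mathcal A$, unlabeled data $\mathcal D_n=(x_1,\dots,x_n)$, and independent vectors $\hat\mu\sim\mathcal N(\mu,I/R)$ and $\bar u\sim\mathcal N(\mu,I/\Lambda)$.
> 1. Split $\bar u$ into $L$ independent tuples $(g_1,\dots,g_{T-1})$, using Lemma A.3.
> 2. For $i=1,\dots,n$: if $x_i\notin A_i$, give $x_i$ to $\mathcal A$. Otherwise run Algorithm 1 on $A_i$ with an unused tuple, and give $\mathcal A$ the resulting point and label.
> 3. Return the output of $\mathcal A$, unless a call aborted.

A vector with law $\mathcal N(\mu,I/t)$ is obtained by averaging $yx$ over $\lceil t\rceil$ labeled samples and adding Gaussian noise. Thus `PGB` uses $\lceil R\rceil+\lceil\Lambda\rceil$ random labels. It evaluates $O(n+LTB)$ decisions of $\mathcal A$.

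### 3.2 Guarantees for `PGB`

**Theorem 3.1.** *Let $\mathcal A$ have budget $(L,n)$, let $\eta\in(0,1)$, and set $B=\lceil(nT/\eta)^2\rceil$. The following hold for every $\mu\in\mathbb R^p$.*

*(a) The total variation distance between the outputs of $\mathcal A$ and `PGB` is at most*
$$\eta+\sqrt{\frac{9L\log(en/L)}{2R}} .$$

*(b) Suppose that the output of $\mathcal A$ lies in $\mathcal E$ with probability $1-\zeta$. Then, with probability at least $1-2\zeta-3\eta$ over $\mathcal D_n$,*
$$\mathbb P(\text{the output of PGB lies in }\mathcal E\mid\mathcal D_n)\ge\frac14\Big(\frac{\eta L}{en}\Big)^{18L/R}.$$

Part (b) gives an inverse polynomial chance of success already when $R$ is a small multiple of $L$. Theorem 2.1 follows by repeating `PGB` on perturbed copies of the same labeled data. Part (a) needs $R$ of order $L\log(en/L)$, and this is unavoidable.

**Proposition 3.2.** *There is an absolute constant $c_0>0$ such that the following holds for $L\ge36$ and $n\ge16L$. For some selective sampler with budget $(L,n)$, every passive procedure that reproduces its output within total variation distance $1/4$ for all $\mu$ needs at least $c_0L\log(en/L)$ labels. This holds with unlimited time and unlabeled data.*

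In particular, the list in Theorem 2.1 cannot be replaced by a single output in general.

**Remark 3.3.** Theorems 2.1 and 3.1 also hold if the points arrive in batches and the sampler requests at most one label from each batch. An example is labeling the most uncertain of the next $n/L$ points. Let $A_i$ be the set of values of $x_i$ that would cause $y_i$ to be requested, given the past and the other points of its batch. Then $A_i$ is still independent of $x_i$, and resampling the chosen point within $A_i$ preserves the law of the run. The proofs use nothing else about the regions.

## 4 Summary and Discussion

In the sparse Gaussian mixture, unlabeled data lower the polynomial-time label threshold, but selecting points from a stream does not lower it further. Synthesized points reduce the number of labels by a power of the sparsity.

Our analysis has two main limitations. First, the exponent in Theorem 2.1 is of order $1/\epsilon^2$, so the reduction is a tool for lower bounds and is not meant for practical use. Second, for general pools we have only a low-degree bound, which is a factor $\log^2p$ below the passive threshold. We expect that pools do not change the threshold either, but we have not proved this. It would also be interesting to find a similar reduction for non-Gaussian noise.

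## A Auxiliary Lemmas

For a function $f\ge0$ on Gaussian space, write $\|f\|_q=(\mathbb Ef(Z)^q)^{1/q}$ and $\|f\|_0=\exp\mathbb E\log f(Z)$. Let $U_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}Z)$. We use reverse hypercontractivity in the following form.

**Lemma A.1** (Borell, 1982). *If $q<q'<1$ and $0\le\rho\le\sqrt{(1-q')/(1-q)}$, then $\|U_\rho f\|_q\ge\|f\|_{q'}$ for every measurable $f\ge0$.*

**Lemma A.2.** *Let $h$ take values in $[0,1]$, let $0\le v<r$, and suppose that $h_r(x)>0$. Put $H=h_{r-v}(x+\sqrt vZ)$. Then*

*(a) $\mathbb E\log(1/H)\le\frac r{r-v}\log(1/h_r(x))$;*

*(b) $\mathbb EH^{-t}\le 1/h_r(x)$ for $0<t\le\frac{r-v}{r+v}$.*

*Proof.* The case $v=0$ is immediate. Otherwise, let $f(z)=h(x+\sqrt rz)$ and $\rho^2=v/r$, so that $H=U_\rho f(Z)$. Since $f\le1$, we have $\|f\|_{q'}\ge h_r(x)^{1/q'}$ for $0<q'<1$.

For (a), apply Lemma A.1 with $q=0$ and $q'=1-\rho^2$. For (b), apply it with $q'=-q=(1-\rho^2)/(1+\rho^2)$. Smaller values of $t$ follow because $H\le1$. ∎

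The next lemma is a weighted form of Gaussian cloning (see, for example, Brennan et al., 2018).

**Lemma A.3.** *Let $t_j>0$ have sum $\Lambda$, and let $\bar u\sim\mathcal N(\mu,I/\Lambda)$. Draw independent $e_j\sim\mathcal N(0,I/t_j)$ and put $\bar e=\sum_jt_je_j/\Lambda$. Then the vectors $\bar u+e_j-\bar e$ are independent, with laws $\mathcal N(\mu,I/t_j)$.*

*Proof.* They are jointly Gaussian with mean $\mu$, and $\mathrm{Cov}(e_j-\bar e,e_l-\bar e)=(\mathbb 1_{j=l}/t_j-1/\Lambda)I$. ∎

The last lemma controls sums over adaptively chosen labels. Its proof follows the martingale approach to the Fourier growth of decision trees (Girish et al., 2021).

**Lemma A.4.** *Let $\mu=0$, and let $I_t$ be the set of the first $t$ distinct indices requested by a pool-based strategy. Let $q\ge\max\{2,\log n\}$. For each $J\subseteq[n]$ of size $a$, let $f_J(X)$ satisfy $\|f_J\|_q\le\Gamma$, and write $y^J=\prod_{i\in J}y_i$. Then $N_t=\sum_{J\subseteq I_t,\,|J|=a}f_Jy^J$ satisfies*
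$$\|N_t\|_q^2\le\frac{(e^2qt)^a}{a!}\,\Gamma^2 .$$

*Proof.* We use induction on $a$. The case $a=0$ is immediate.

For $a\ge1$, let $i_t$ be the $t$-th requested index. Then $N_t=N_{t-1}+y_{i_t}N^{(i_t)}_{t-1}$, where
$$N_t^{(i)}=\sum_{J\subseteq I_t\setminus\{i\},\ |J|=a-1}f_{J\cup\{i\}}\,y^J .$$
For each fixed $i$, this is a sum of the same form at level $a-1$.

The sign $y_{i_t}$ is uniform given everything seen before it. The two-point hypercontractive inequality (O'Donnell, 2014) states that $\mathbb E_y|u+yw|^q\le(u^2+(q-1)w^2)^{q/2}$. Combined with the triangle inequality in $L^{q/2}$, it gives
$$\|N_t\|_q^2\le\|N_{t-1}\|_q^2+q\|N_{t-1}^{(i_t)}\|_q^2\le\|N_{t-1}\|_q^2+q\,n^{2/q}\max_i\|N_{t-1}^{(i)}\|_q^2 .$$
The claim follows from $n^{2/q}\le e^2$, the induction hypothesis, and $\sum_{s=0}^{t-1}s^{a-1}\le t^a/a$. ∎

## B Proofs of the Results in Section 2

### B.1 Proof of Theorem 2.1

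We use Theorem 3.1(b), which is proved in Appendix C. Put $\kappa=\epsilon/5$ and $R=\max\{6,\kappa L\}$. By (5), we can choose $T=T(\epsilon)$ so that $\Lambda\le(1+\kappa)L$.

From the labeled data, form independent vectors
$$\hat\mu_0\sim\mathcal N\Big(\mu,\frac I{(1+\kappa)R}\Big),\qquad \bar u_0\sim\mathcal N\Big(\mu,\frac I{(1+\kappa)\Lambda}\Big).$$
The number of labels used is at most
$$(1+\kappa)(\kappa L+6)+(1+\kappa)^2L+2\le(1+\epsilon)L+10 .$$

Each repetition adds fresh Gaussian noise to $\hat\mu_0$ and $\bar u_0$, giving vectors $\hat\mu$ and $\bar u$ of precisions $R$ and $\Lambda$. It then runs `PGB` with fresh coins on the same $\mathcal D_n$. The list consists of the outputs of the repetitions that do not abort.

Fix $\mu$ and $\mathcal E$, and let $\zeta$ be the probability that the output of $\mathcal A$ is not in $\mathcal E$. Put $\theta=\frac14(\eta L/en)^{18/\kappa}$. Since $L/R\le1/\kappa$, Theorem 3.1(b) shows that one run succeeds with conditional probability at least $\theta$, except on a set of $\mathcal D_n$ of probability at most $2\zeta+3\eta$. Fix $\mathcal D_n$ outside this set.

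For $w\in\mathbb R^{2p}$, let $f(w)$ be the success probability of a run given that
$$\big(\sqrt R(\hat\mu-\mu),\ \sqrt\Lambda(\bar u-\mu)\big)=w .$$
Then $f_1(0)\ge\theta$. In each repetition $w=\sqrt vZ+\sqrt{1-v}Z'$, where $v=1/(1+\kappa)$. Here $Z$ is determined by $(\hat\mu_0,\bar u_0)$, and $Z'$ is fresh. Given $Z$, the repetitions therefore succeed independently, each with probability $H=f_{1-v}(\sqrt vZ)$.

Since $(1-v)/(1+v)\ge\kappa/3$, Lemma A.2(b) gives $\mathbb EH^{-\kappa/3}\le1/\theta$. By Markov's inequality, $H\ge(\eta\theta)^{3/\kappa}$ with probability at least $1-\eta$. In that case, $\lceil\eta^{-1}(\eta\theta)^{-3/\kappa}\rceil$ repetitions all fail with probability at most $e^{-1/\eta}\le\eta$.

The total failure probability is at most $2\zeta+5\eta$. Because $en/(\eta L)\ge e/\eta$, the number of repetitions is at most $M$ for a suitable $C_0$. The cap $B$ makes each repetition run in polynomial time on every input. ∎

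### B.2 Proofs of Corollary 2.2, Theorem 2.3 and Corollary 2.4

*Proof of Corollary 2.2.* By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ every candidate has validation error within $\xi/2$ of its true error. Return the candidate with the smallest validation error. ∎

*Proof of Theorem 2.3.* A selective sampler can label its first $L$ points and run a passive learner. Since $L=o(k^\gamma)$, this gives $\beta_{\rm sel}\le\beta_{\rm pas}$.

Conversely, suppose that a polynomial-time selective sampler succeeds at some $\beta>0$. Fix $\epsilon$ and apply Theorem 2.1 with $\eta=1/p$, so that $M=p^{O(1)}$.

For classification, use Corollary 2.2 with $\xi=1/\log p$. It requires $O(\log^3p)=o(L)$ further labels.

For feature selection, the list contains a set with overlap $1-o(1)$, with probability tending to one. Let $w$ be the average of $yx$ over $\lceil\epsilon L\rceil$ further labeled samples. Return the candidate $\hat S$ of size $k$ that maximizes $\|w|_{\hat S}\|$. By Gaussian concentration, with probability at least $1-1/p$ all such candidates satisfy
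$$\|(w-\mu)|_{\hat S}\|\le\frac{\sqrt k+\sqrt{2\log(Mp)}}{\sqrt{\epsilon L}}=o(1).$$
Since $\|\mu|_{\hat S}\|^2=\lambda|\hat S\cap S|/k$, the selected set has overlap $1-o(1)$.

In both cases $\beta_{\rm pas}\le(1+3\epsilon)\beta$. Letting $\epsilon\to0$ completes the proof. ∎

*Proof of Corollary 2.4.* Suppose that such a sampler exists. Choose $\epsilon$ with $(1+2\epsilon)\beta<\frac12-\alpha$, and build the list with $\eta=1/p$. Evaluate the candidates on $\lceil\log^2p\rceil$ further labeled samples. Reject $\mu=0$ if some empirical error is at most $\frac12-\frac\xi2$.

Under $\mu=0$, every classifier has error $\frac12$. Under $\mu\in\mathcal M$, some candidate has error at most $\frac12-\xi$ with probability tending to one. By Hoeffding's inequality and a union bound, both error probabilities of the test vanish. This contradicts (H1). ∎

### B.3 Proof of Theorem 2.5

Additional requests only refine the view, so we may assume that exactly $L$ distinct labels are requested. Put $q=\log p$. Since $\alpha\gamma<1$, we have $q\ge\max\{2,\log n\}$ for large $p$.

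The likelihood ratio is
$$\mathcal L=\mathbb E_\mu\prod_{i=1}^n\exp\big(y_i\langle x_i,\mu\rangle-\lambda/2\big).$$
Let $\psi_j(x;\mu)$ be the Hermite component of degree $j$ of $\exp(\langle x,\mu\rangle-\lambda/2)$. It satisfies
$$\psi_j(x;y\mu)=y^j\psi_j(x;\mu),\qquad \mathbb E_0\,\psi_j(x;\mu)\psi_l(x;\mu')=\mathbb 1_{j=l}\,\frac{\langle\mu,\mu'\rangle^j}{j!}.$$
Hence the component of degree $d$ of $\mathcal L$ is $\sum_Jf_{J,d}\,y^J$. Here $f_{J,d}$ is the sum of $\mathbb E_\mu\prod_i\psi_{j_i}(x_i;\mu)$ over all $(j_i)$ that have sum $d$ and are odd exactly on $J$.

Let $\mu,\mu'$ be independent and uniform on $\mathcal M$, and let $G$ be the size of the intersection of their supports. Write $[t^d]$ for the coefficient of $t^d$. For $|J|=a$,
$$\|f_{J,d}\|_2^2=\mathbb E\langle\mu,\mu'\rangle^d\cdot[t^d]\sinh^a(t)\cosh^{n-a}(t)\le\mathbb E\Big(\frac{\lambda G}k\Big)^d\cdot[t^{d-a}]e^{nt^2/2}.$$
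The inequality holds because $\sinh t$ and $\cosh t$ are dominated coefficientwise by $te^{t^2/2}$ and $e^{t^2/2}$. Gaussian hypercontractivity (O'Donnell, 2014) gives $\|f_{J,d}\|_q^2\le q^d\|f_{J,d}\|_2^2$.

Given the view, the labels that were not requested remain independent and uniform. Therefore
$$\Delta:=\mathbb E_0[\mathcal L^{\le D}\mid\mathcal V]-1=\sum_{d=1}^D\sum_{a=0}^dN_{a,d},\qquad N_{a,d}=\sum_{J\subseteq I_L,\ |J|=a}f_{J,d}\,y^J .$$
Since $\sum_{d\ge1}(d+1)4^{-d}\le1$, the Cauchy–Schwarz inequality and Lemma A.4 yield
$$\|\Delta\|_2^2\le\sum_{d=1}^D4^d\sum_{a=0}^d\|N_{a,d}\|_q^2\le\mathbb E\sum_{d=1}^DG^d\,[t^d]\exp(\kappa_1t+\kappa_2t^2),$$
where $\kappa_1=4e^2q^2\lambda L/k$ and $\kappa_2=8q^2\lambda^2n/k^2$.

The last sum vanishes when $G=0$. For $j\le D/2$ we have $1/j!\le D^j/(2j)!$. So for $G\ge1$ the sum is at most
$$e^{\kappa_1G}\sum_{j\le D/2}\frac{(\kappa_2G^2)^j}{j!}\le e^{\kappa_3G},\qquad\kappa_3=\kappa_1+\sqrt{\kappa_2D}.$$
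The assumptions on $L$ and $D$ give $\kappa_3\le(\frac34(1-2\alpha)+o(1))\log p$. Finally, $\mathbb P(G\ge m)\le\binom km(k/p)^m\le(k^2/p)^m/m!$. It follows that
$$\|\Delta\|_2^2\le\exp(k^2e^{\kappa_3}/p)-1\le p^{-(1-2\alpha)/4+o(1)}\to0 .\qquad∎$$

### B.4 Proof of Theorem 2.6

(a) We find a small part of the support by bisection and extend it with the unlabeled data. The extension step follows the subexponential sparse PCA algorithm of Ding et al. (2024). Put $m=\lceil9k^2\log p/(\lambda^2n)\rceil$, so that $m\to\infty$ and $m=o(k)$.

For $F\subseteq[p]$, let $\sigma(F)=\sum_{j\in F}\mathrm{sign}(\mu_j)$. The query $\sqrt k\,\mathbb 1_F$ returns a label with mean $\tanh(\sqrt\lambda\,\sigma(F))$. Repeating it $O_\lambda(\log p)$ times decides whether the integer $\sigma(F)$ is positive, zero or negative, with error probability at most $p^{-2}$.

If $\sigma(F)\ne0$ and $F$ is split in half, one of the halves has nonzero $\sigma$. Bisection therefore finds a support coordinate and its sign with $O_\lambda(\log^2p)$ queries.

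In each trial, form $F$ by including every coordinate not yet found with probability $1/(2k)$. While fewer than $m$ coordinates have been found, $F$ contains exactly one support coordinate with probability at least $1/8$. Discard the trial if $|F|>p/k$, so that all queries have norm at most $\sqrt p$.

By Chernoff's bound, with probability tending to one no trial is discarded, and at most $16m$ trials give a set $J\subset S$ of size $m$ with its signs. The number of queries is $O_\lambda(m\log^2p)$.

Let $v=\mu|_J/\|\mu|_J\|$, which is now known, and let $s_i=\langle v,x_i|_J\rangle$ for each unlabeled sample. For $j\notin J$,
$$W_j:=\frac{\sum_is_ix_{ij}}{\|s\|}=\mu_j\frac{\sum_is_iy_i}{\|s\|}+\xi_j,\qquad\xi_j\sim\mathcal N(0,1).$$
Since $s_iy_i\sim\mathcal N(\sqrt{\lambda m/k},1)$, we have $\|s\|^2=(1+o_P(1))n$ and $\sum_is_iy_i=(1+o_P(1))n\sqrt{\lambda m/k}$.

For $j\in S\setminus J$, the first term of $W_j$ thus has the sign of $\mu_j$ and magnitude at least $(3-o_P(1))\sqrt{\log p}$. With probability tending to one, $\max_j|\xi_j|\le\sqrt{2\log p}$. Thresholding $|W_j|$ at $\frac32\sqrt{\log p}$ recovers the rest of the support and its signs.

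(b) Suppose that a polynomial-time learner selects features with $Q$ queries. Fix its random coins and run it on the unlabeled data with each of the $2^Q$ possible answer strings. Let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$. Reject $\mu=0$ if, for some returned set of size $k$, the corresponding principal submatrix of $\hat\Sigma$ has an eigenvalue above $1+\lambda/2$.

Under $\mu=0$, the largest singular value of a fixed $n\times k$ submatrix of the data exceeds $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$. Take $t=2\sqrt{k\log p}$ and a union bound over at most $p^k$ sets. Since $n\gg k\log p$, all these eigenvalues are at most $1+o(1)$ with probability tending to one.

Under $\mu\in\mathcal M$, one of the runs receives the answers that the oracle would have given. Its output $\hat S$ has overlap $1-o_P(1)$. On the coordinates in $S$, the matrix $\hat\Sigma$ is within $o_P(1)$ of $I+\mu\mu^\top$ in operator norm. The unit vector along $\mu|_{\hat S}$ therefore has Rayleigh quotient $1+\lambda-o_P(1)$.

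The test has vanishing errors and runs in time $2^Qp^{O(1)}$. For $Q\le k^{2-\gamma-\epsilon}$, this contradicts (H2). ∎

## C The Simulation Scheme

### C.1 Analysis of One Call

Fix $\mu$ and a region $A$ with $\pi=h_1(\mu)>0$. Then $h_t>0$ everywhere for $t>0$. Write $\hat\mu=\mu+Z/\sqrt R$, and consider Algorithm 1 without the cap.

Put $b_{T+1}=0$ and $Y_s=z_s+b_{s+1}\mu$. Thus $Y_0=\mu$ and $Y_T=z_T$.

**Lemma C.1.** *Given $Z$, the sequence $(Y_s)$ is a Markov chain with transition densities*
$$q_s(Y_{s-1},Y_s)=\phi_{1/T}(Y_s-Y_{s-1})\,\frac{h_{r_s-v_s}(Y_s+\sqrt{v_s}Z)}{H_s},\qquad H_s=h_{r_{s-1}-v_s}(Y_{s-1}+\sqrt{v_s}Z).$$
*Given $Z$ and the chain, the numbers of proposals in the $T$ steps are independent geometric variables with success probabilities $H_s$.*

*Proof.* Let $\delta=1/T$ and $w=z_{s-1}+b_s\hat\mu=Y_{s-1}+\sqrt{v_s}Z$. The accepted proposal has density $\phi_{a_s}(V)h(w+V)/H_s$ and is independent of the number of proposals. For $s=T$ we have $Y_T-Y_{T-1}=V$, which proves the formula.

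For $s<T$, we have $b_s-b_{s+1}=1/(T-1)$, and hence
$$Y_s-Y_{s-1}=\frac\delta{a_s}V+\frac{g_s-\mu}{T-1}.$$
By the choice of $t_s$, the last term has law $\mathcal N(0,\delta(1-\delta/a_s)I)$.

Let $V'\sim\mathcal N(0,\delta I)$ and $V''\sim\mathcal N(0,(a_s-\delta)I)$ be independent. Given $V$, the increment above has exactly the conditional law of $V'$ given $V'+V''=V$. Weighting by $h(w+V'+V'')/H_s$ and integrating out $V''$ gives the density $\phi_\delta(V')h_{a_s-\delta}(w+V')/H_s$. Finally, $a_s-\delta=r_s-v_s$. ∎

The *ideal chain* also starts at $Y_0=\mu$. It is independent of $Z$ and has transition densities
$$q_s^*(Y_{s-1},Y_s)=\phi_{1/T}(Y_s-Y_{s-1})\,\frac{h_{r_s}(Y_s)}{h_{r_{s-1}}(Y_{s-1})}.$$
For $s\ge1$, its state $Y_s$ has density $\phi_{s/T}(\cdot-\mu)h_{r_s}(\cdot)/\pi$. In particular, $Y_T$ has the target law (3). For $0\le s<T$, this description and Jensen's inequality give
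$$\mathbb E\frac1{h_{r_s}(Y_s)}=\frac1\pi,\qquad\mathbb E\log\frac1{h_{r_s}(Y_s)}\le\log\frac1\pi .\tag{6}$$

**Lemma C.2.** *With expectations taken over $Z$ and the ideal chain,*
$$\mathbb E\sum_{s=1}^T\log\frac{q_s^*(Y_{s-1},Y_s)}{q_s(Y_{s-1},Y_s)}\le\frac9R\log\frac1\pi,\qquad\qquad\mathbb EH_s^{-1/2}\le\frac1\pi\quad(1\le s\le T).$$

*Proof.* Fix the path. For $s<T$ and $0\le v<r_s$, define
$$\Psi_s(v)=\mathbb E_Z\log\frac1{h_{r_s-v}(Y_s+\sqrt vZ)}\ge0 .$$
These quantities are integrable over the path, by Lemma A.2(a) and (6).

The Gaussian factors cancel in $q_s^*/q_s$, the ideal ratios telescope, and the two factors $h(Y_T)$ cancel. We obtain
$$\mathbb E_Z\sum_{s=1}^T\log\frac{q_s^*}{q_s}=\big[\Psi_0(0)-\Psi_0(v_1)\big]+\sum_{s=1}^{T-1}\big[\Psi_s(v_s)-\Psi_s(v_{s+1})\big].\tag{7}$$
The first bracket is at most zero by Jensen's inequality.

For $0\le v'\le v<r_s$, write $\sqrt vZ$ in law as $\sqrt{v'}Z'+\sqrt{v-v'}Z''$. Applying Lemma A.2(a) given $Z'$, with $r=r_s-v'$, shows that
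$$\Psi_s(v)\le\frac{r_s-v'}{r_s-v}\,\Psi_s(v').$$
Use this for the pairs $(v,v')=(v_s,v_{s+1})$ and $(v_{s+1},0)$, and then apply (4):
$$\Psi_s(v_s)-\Psi_s(v_{s+1})\le\frac{v_s-v_{s+1}}{r_s-v_s}\cdot\frac{r_s}{r_s-v_{s+1}}\,\Psi_s(0)\le\frac94\cdot\frac{4}{(T-1)R}\,\Psi_s(0).$$
Substituting into (7) and using (6) proves the first claim.

For the second claim, note that $v_s\le r_{s-1}/3$. Lemma A.2(b) therefore gives $\mathbb E_ZH_s^{-1/2}\le1/h_{r_{s-1}}(Y_{s-1})$, and (6) completes the proof. ∎

### C.2 Proof of Theorem 3.1

The *record* of a run consists of $\mathcal D_n$, the coins of $\mathcal A$, the pilot, and the path, proposal counts and sign of every call. Let $\mathsf Q$ be its law under `PGB` without the cap. By Lemma A.3, the calls use independent tuples. Each call therefore has, given the past, the law described in Lemma C.1.

Let $\mathsf P$ be the law obtained by replacing every path by the ideal chain, while keeping the conditional laws of the counts and signs. It has three properties.

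1. The sampler sees its true input distribution. Indeed, a point that falls in $A_i$ is replaced by an exact labeled sample conditioned on $A_i$.
2. The pilot is independent of $\mathcal D_n$, the regions and the paths. It affects only the counts, which the sampler never sees.
3. The region $A_i$ is independent of the original point $x_i$.

Write $\pi_i$ for the mass of $A_i$ under (1), and put $\chi_i=\mathbb 1\{x_i\in A_i\}$. Then $\mathbb E_{\mathsf P}[\chi_i\mid A_i]=\pi_i$ and $\sum_i\chi_i\le L$. Regions with $\pi_i=0$ almost surely cause no call, and we omit them from the sums below.

*The cap.* We have $(1-H)^B\le(BH)^{-1/2}$. By properties 2 and 3 and Lemma C.2,
$$\mathsf P(\text{some count exceeds }B)\le\sum_i\mathbb E_{\mathsf P}\Big[\chi_i\frac T{\pi_i\sqrt B}\Big]\le\frac{nT}{\sqrt B}\le\eta .\tag{8}$$

*The divergence.* The data $\mathcal D_n$ have the same law under $\mathsf P$ and $\mathsf Q$. Given $\mathcal D_n$, the two laws differ only in the transitions of the paths. The chain rule for KL divergence takes expectations under $\mathsf P$. By property 2, we may thus average over the pilot with each region held fixed, although all calls share one pilot. Lemma C.2 gives
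$$K(\mathcal D_n):=\mathrm{KL}\big(\mathsf P(\cdot\mid\mathcal D_n)\,\big\|\,\mathsf Q(\cdot\mid\mathcal D_n)\big)\le\frac9R\,\mathbb E_{\mathsf P}\Big[\sum_i\chi_i\log\frac1{\pi_i}\ \Big|\ \mathcal D_n\Big].$$
For $t\in(0,1]$, put $W_t=\sum_i\chi_i\log_+(t/\pi_i)$. Since $\pi\log_+(t/\pi)\le t$,
$$\sum_i\chi_i\log\frac1{\pi_i}\le L\log\frac1t+W_t,\qquad\mathbb E_{\mathsf P}W_t\le nt .\tag{9}$$

*Part (a).* Taking $t=L/n$ in (9) gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\le9L\log(en/L)/R$. The output of the capped scheme is a function of the record. Under $\mathsf P$, it equals the true output of $\mathcal A$ unless a count exceeds $B$. The claim follows from Pinsker's inequality and (8).

*Part (b).* Take $t=\eta L/n$ in (9). By Markov's inequality, with probability at least $1-\eta$ we have $\mathbb E_{\mathsf P}[W_t\mid\mathcal D_n]\le L$, and hence
$$K(\mathcal D_n)\le\frac{9L}R\log\frac{en}{\eta L}.$$

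Let $\mathcal F$ be the event that the output lies in $\mathcal E$ and no count exceeds $B$. By property 1 and (8), $\mathsf P(\mathcal F)\ge1-\zeta-\eta$. So $\mathsf P(\mathcal F\mid\mathcal D_n)\ge\frac12$ with probability at least $1-2\zeta-2\eta$.

When both conclusions hold, the data processing inequality for the indicator of $\mathcal F$ gives
$$K(\mathcal D_n)\ge\frac12\log\frac1{\mathsf Q(\mathcal F\mid\mathcal D_n)}-\log2 .$$
Thus $\mathsf Q(\mathcal F\mid\mathcal D_n)\ge\frac14(\eta L/en)^{18L/R}$. On $\mathcal F$, the capped and uncapped runs agree. ∎

### C.3 Proof of Proposition 3.2

Choose $s>0$ with $\mathbb P(\mathcal N(0,1)>s)=4L/n$. Since $n\ge16L$, we have $s^2\ge c'\log(en/L)$ for an absolute constant $c'>0$. Choose $\tau$ with $\tanh(\tau s)=3/\sqrt L\le\frac12$, so that $\tau s\le4/\sqrt L$. Consider the two means $\mu=\pm(\tau,0,\dots,0)$.

The sampler labels the first $L$ points whose first coordinate exceeds $s$, and outputs the majority label. Each point qualifies with probability at least $2L/n$. Hence $L$ such points appear with probability at least $1-e^{-L/4}$.

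Their labels are independent, and their mean has the sign of $\mu_1$ and magnitude at least $3/\sqrt L$. By Hoeffding's inequality, the output equals the sign of $\mu_1$ with probability at least $1-e^{-9}-e^{-9/2}>0.98$.

A passive procedure within total variation distance $1/4$ finds this sign with probability at least $0.73$. The laws of its data under the two means are therefore at distance at least $0.46$.

Unlabeled samples have the same law under both means, and $N$ labeled samples have KL divergence $2N\tau^2$. Pinsker's inequality gives $\tau\sqrt N\ge0.46$. Thus $N\ge Ls^2/80$, as required. ∎
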